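# Sharp approximation factors for unconstrained multiphase thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkels solved the 2-phase Mumford-Shah problem with fixed indicator functions by thresholding the minimizer of an unconstrained convex functional, and extended this functional to $K=2^n$ phases in the manner of Vese and Chan. We determine how much of the exactness survives when the extended, non-convex functional is minimized globally, with the indicator functions still fixed. In the worst case, the thresholded minimizer misses the minimal Vese-Chan energy by a factor between $(\frac14-o(1))K^2$ and $\frac12K^2$. We then replace the square in the functional by any convex profile with positive second derivative at the threshold, which may depend on $K$. The best factor obtainable in this way has exact order $(\log K)^{3/2}$. The upper bounds hold on every bounded Lipschitz domain. The lower bound of order $K^2$ uses constant images, and the one of order $(\log K)^{3/2}$ uses a three-dimensional domain depending on $K$.

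## 1 Introduction

A 2-phase segmentation with indicator functions $f_1,f_2$ can be computed by minimizing
$$\int_\Omega u^2f_1+(1-u)^2f_2\,\mathrm dx+\nu|Du|(\Omega)$$
without constraints and taking the set $\{u>\frac12\}$. Berkels [1] proved that this set is globally optimal. He also proposed a version for $K=2^n$ phases, which uses $n$ functions and multiplies their squared weights, following Vese and Chan [2]. The 2-phase theory applies to each function while the others are frozen, but it says nothing about the partition obtained by thresholding all of them.

The goal of this paper is to determine the quality of that partition, and how far it can be improved by using a convex profile $w$ other than the square. We keep the indicator functions fixed and study global minimizers, leaving aside the cost of finding them. Quality is measured by the worst ratio between the Vese-Chan energy of the partition and the minimal Vese-Chan energy.

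For $w(s)=|s|^m$ with fixed $1<m\le2$, this ratio has order $K^m$ (Theorems 1 and 2). The functional of [1] therefore loses a factor of order $K^2$. The exponent $m=1+1/K$ reduces the loss to $O((\log K)^{3/2})$. Over general domains, no profile with $w''(\frac12)>0$ achieves a smaller order (Theorem 3). In contrast, the profile $|s|$ loses nothing. So for many phases, even an arbitrarily small curvature at the threshold has a cost that grows with $K$.

### 1.1 Related work

Nikolova, Esedoḡlu and Chan [3] proved exactness of 2-phase thresholding for a linear data term under a box constraint. The uniformly convex theory behind [1] is due to Chambolle and Darbon [4, 5]. Berkels, Effland and Rumpf [6] use this convexity to derive a posteriori error estimates, which is one reason to want it in a multiphase model as well.

Burger, Dong and Hintermüller [7] also alternate between exactly relaxed binary problems to treat $2^n$ phases. Brown, Chan and Bresson [8] and Bae and Tai [9] give convex formulations of the Vese-Chan model that are exact under additional conditions. Cai et al. [10] relate several thresholds of one denoised image to multiphase segmentation, again under additional assumptions.

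A priori bounds are known for randomized rounding of constrained relaxations with one function per phase, see Kleinberg and Tardos [11] and Lellmann, Lenzen and Schnörr [12]. These results do not cover a fixed threshold or the functional of [1]. We know of no earlier upper or lower bound for its multiphase approximation factor.

Our upper bound uses random thresholds, as in [11, 12], and a cut-and-paste comparison like the one for expansion moves by Boykov, Veksler and Zabih [13]. We combine them with a second order optimality condition. The lower bound for all profiles rests on the edge-isoperimetric inequality of the discrete cube [14].

## 2 Multiphase thresholding with a general profile

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $n\ge2$ and $K=2^n$. Phases are indexed by $Q:=\{-1,1\}^n$, and $\mathbf 1:=(1,\dots,1)$. Each $y\in Q$ has a nonnegative indicator function $f_y\in L^1(\Omega)$. For $\nu>0$ and $t\in BV(\Omega;\mathbb R^n)$, put
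$$V_\nu[t]:=\frac\nu2\sum_{j=1}^n|Dt_j|(\Omega).$$
A *labeling* is a function $\ell\in BV(\Omega;Q)$. Its Vese-Chan energy is
$$H[\ell]:=\int_\Omega f_\ell\,\mathrm dx+V_\nu[\ell]=\int_\Omega f_{\ell(x)}(x)\,\mathrm dx+\nu\sum_{j=1}^n\operatorname{Per}(\{\ell_j=1\}),$$
and $H^*$ denotes the minimum of $H$.

A *profile* is a convex function $w:\mathbb R\to[0,\infty)$ with $w(0)=0$ and $w(1)=1$. We call it *curved* if it is $C^2$ near $\frac12$ and $w''(\frac12)>0$. The associated unconstrained functional is
$$E_w[t]:=\int_\Omega\sum_{y\in Q}f_y\prod_{j=1}^n w\Big(\frac{1+y_jt_j}2\Big)\mathrm dx+V_\nu[t].\tag{1}$$
For $w(s)=s^2$ and $u_j=(1+t_j)/2$, this is the multiphase functional of [1]. Thresholding $u_j$ at $\frac12$ gives $\operatorname{sgn}t$, taken componentwise with $\operatorname{sgn}0:=-1$.

*Remark 1.* Truncating each $t_j$ to $[-1,1]$ neither increases $E_w$ nor changes $\operatorname{sgn}t$. Hence global minimizers exist by compactness in $BV$, and we always assume that they take values in $[-1,1]^n$. Since $E_w=H$ on labelings, $\min E_w\le H^*$.

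The *approximation factor* $\rho(w,n)$ is the least $\rho$ such that
$$H[\operatorname{sgn}t]\le\rho H^*$$
for all $d$, $\Omega$, $\nu$, $(f_y)$ and all global minimizers $t$ of $E_w$.

## 3 Upper bounds for global minimizers

In this section $w(s)=|s|^m$ with $1\le m\le2$, $t$ is a global minimizer of $E_w$, and $\chi:=\operatorname{sgn}t$. We write $V=V_\nu$ and denote the integral in (1) by $J$. Thus $J+V[t]\le H^*$.

We first estimate the interfaces of $\chi$.

**Lemma 1.** *We have $V[\chi]\le m\sqrt{n+(m-1)n^2}\,H^*$.*

*Proof.* For $0<\delta<1$, let $\psi_\delta$ equal $-1$ on $[-1,0]$, equal $1$ on $[\delta,1]$, and be affine in between. Consider
$$t^\theta_j:=(1-\theta_j)t_j+\theta_j\psi_\delta(t_j).$$
For small $\theta_j$ of either sign, this is an increasing Lipschitz function of $t_j$. By the coarea formula,
$$|Dt_j^\theta|(\Omega)=(1-\theta_j)|Dt_j|(\Omega)+\theta_j|D\psi_\delta(t_j)|(\Omega).$$

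Let $\mu$ be the measure on $\Omega\times Q$ with density $f_y\prod_j((1+y_jt_j)/2)^m$. Its mass is $J$. The function
$$\xi_j(x,y):=\frac{1+y_j\psi_\delta(t_j)}{1+y_jt_j}-1$$
is defined $\mu$-a.e. The numerator lies in $[0,2]$, and where it is positive the denominator is at least $1-\delta$. Thus $|\xi_j|\le\kappa:=(1+\delta)/(1-\delta)$.

The data term of $E_w[t^\theta]$ is $\int\prod_j(1+\theta_j\xi_j)^m\,\mathrm d\mu$. Since $\theta=0$ is an interior minimum of $E_w[t^\theta]$, the first derivatives give
$$\frac\nu2|D\psi_\delta(t_j)|(\Omega)=\frac\nu2|Dt_j|(\Omega)-m\int\xi_j\,\mathrm d\mu.\tag{2}$$
For $j\ne l$, the second derivative in the direction $e_j-e_l$ gives
$$2m^2\int\xi_j\xi_l\,\mathrm d\mu\le m(m-1)\int(\xi_j^2+\xi_l^2)\,\mathrm d\mu.$$
Consequently $\int(\sum_j\xi_j)^2\,\mathrm d\mu\le\kappa^2(n+(m-1)n^2)J$. Summing (2) and applying the Cauchy-Schwarz inequality yields
$$V[\psi_\delta(t)]\le V[t]+m\kappa\sqrt{n+(m-1)n^2}\,J.$$
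As $\delta\downarrow0$, we have $\kappa\to1$ and $\psi_\delta(t)\to\chi$ pointwise. Lower semicontinuity of $V$ finishes the proof. □

The interfaces in turn control the data term of $\chi$.

**Lemma 2.** *We have $\int_\Omega f_\chi\,\mathrm dx\le(K^m-K+1)H^*+2nV[\chi]$.*

*Proof.* Choose independent thresholds $r_j\in(-1,1)$ with density $\frac m2(1-|r|)^{m-1}$, and let $\ell:=\operatorname{sgn}(t-r)$. Fix $x$ and $y_j$, and put $s=y_jt_j(x)$. The probability that $\ell_j(x)=y_j$ equals $\frac12(1+s)^m$ if $s\le0$. If $s>0$, it equals $1-\frac12(1-s)^m$, which is at most $\frac12(1+s)^m$ by convexity. Independence and the coarea formula give
$$\mathbb E\,H[\ell]\le K^{m-1}J+mV[t]\le K^{m-1}H^*,\tag{3}$$
where we used $m\le4^{m-1}$.

The signs of the $r_j$ are uniform and independent of their moduli. Hence there is $c\in(0,1)^n$ such that the $K$ labelings given by $\ell^y_j:=\operatorname{sgn}(t_j+y_jc_j)$ satisfy
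$$\sum_{y\in Q}H[\ell^y]\le K^mH^*.$$

By Lemma 1, the sets $C_y:=\{\chi=y\}$ have finite perimeter. On $C_y$ we have $\ell^y=\chi$. Replace $\ell^y$ on $C_y$ by a minimizer $\ell^*$ of $H$. The gluing formula for $BV$ functions [15, Theorem 3.84], applied to each component, gives
$$H^*\le H[\ell^y]+\int_{C_y}(f_{\ell^*}-f_\chi)\,\mathrm dx+\frac\nu2\sum_j|D\ell_j^*|(C_y^1)+n\nu\operatorname{Per}(C_y).$$
Here $C_y^1$ is the set of points where $C_y$ has density one. These sets are disjoint. Almost every point of an interface of $\chi$ borders two of the $C_y$ and is a jump point of at least one $\chi_j$, so $\nu\sum_y\operatorname{Per}(C_y)\le2V[\chi]$. Summing over $y$, we obtain
$$KH^*\le K^mH^*+H^*-\int_\Omega f_\chi\,\mathrm dx+2nV[\chi].\qquad\square$$

**Theorem 1.** *For $1\le m\le2$,*
$$\rho(|s|^m,n)\le K^m-K+1+(2n+1)\,m\sqrt{n+(m-1)n^2}.$$
*In particular, $\rho(|s|^{1+1/K},n)\le(2+o(1))n^{3/2}$ as $n\to\infty$. Moreover, $\rho(s^2,n)\le K^2/2$.*

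*Proof.* The first bound combines the two lemmas. The second follows because $K(2^{n/K}-1)\le n$.

For $m=2$, equation (2) implies
$$\frac\nu2|D\psi_\delta(t_j)|(\Omega)+2\int(1+\xi_j)\,\mathrm d\mu\le2H^*.$$
The integrand is nonnegative. Keeping only $y=\chi(x)$ bounds the integral from below by $K^{-2}\int_\Omega f_\chi(1+\chi_j\psi_\delta(t_j))\,\mathrm dx$. Letting $\delta\downarrow0$ and averaging over $j$ gives
$$\frac1nV[\chi]+\frac4{K^2}\int_\Omega f_\chi\,\mathrm dx\le2H^*.$$
Since $1/n\ge4/K^2$, the last bound follows. □

*Remark 2.* For $m=1$ the true factor is $\rho(|s|,n)=1$. Indeed, (3) shows that almost every threshold vector $r$ produces a minimizer of $H$. Let such vectors tend to $0$ through positive entries and use lower semicontinuity. This is the argument of [1, Theorem 1], applied to $n$ functions.

## 4 Lower bounds for a fixed profile

Let $w$ be curved. Then $w(\frac12)>0$, and we put
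$$\phi(s):=\frac{w((1+s)/2)}{w(1/2)},\qquad X_y(t):=\prod_j\phi(y_jt_j).$$
There are $a,a'>0$ such that for $|s|\le1$,
$$\tfrac12(\phi(s)+\phi(-s))\ge1+as^2,\qquad\sqrt{\phi(s)\phi(-s)}\ge1-a's^2.\tag{4}$$
Near $0$ both inequalities follow from Taylor's formula. Away from $0$, the first holds for small $a$ because its left side is even and convex, and the second holds for large $a'$. For $w=|s|^m$ with $1<m\le2$, we can take $a'=1$ and, by the binomial series, $a=m(m-1)/2$.

It follows from (4) that on $[-1,1]^n$,
$$\sum_yX_y(t)\ge K(1+a|t|^2),\qquad X_{\mathbf 1}(t)+X_{-\mathbf 1}(t)\ge2(1-a'|t|^2).\tag{5}$$

In this section all $f_y$ are constant. The integrand of (1) is then a positive multiple of $\Phi(t):=\sum_yf_yX_y(t)$. If $0$ is the only minimizer of $\Phi$ on $[-1,1]^n$, then $t\equiv0$ is the only global minimizer of $E_w$, for every $\Omega$ and $\nu$. Thresholding then selects the phase $-\mathbf 1$.

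**Theorem 2.** *Every curved profile satisfies $\rho(w,n)\ge1+\frac a{2a'}K$. For fixed $1<m\le2$ and $n\to\infty$,*
$$\rho(|s|^m,n)\ge\Big(\frac{m(m-1)}8-o(1)\Big)K^m.$$
*Both bounds already hold for constant indicator functions, with any given $\Omega$ and $\nu$.*

*Proof.* Take $f_{\pm\mathbf 1}=1+A$ and $f_y=1$ otherwise. By (5), the only minimizer of $\Phi$ is $0$ whenever $0<A<aK/(2a')$. The resulting ratio is $1+A$, which proves the first bound.

For the second, let $a=m(m-1)/2$, fix $0<\delta<1$, and put $z:=(1,-1,\dots,-1)$. Choose
$$f_{\pm\mathbf 1}=1+(1-\delta)\frac{aK}2,\qquad f_{\pm z}=2K^{1-m},\qquad f_y=1\text{ otherwise}.\tag{6}$$
For large $n$ we have $f_{\pm z}\le1$, and hence $\Phi(0)\le(2-\delta)K$. We show that $\Phi(t)>\Phi(0)$ for all $t\ne0$ in $[-1,1]^n$ once $n$ is large.

First let $a|t|^2\le4$. Since $X_{\pm z}(t)\le e^{\pm mz\cdot t}$, there is $C=C(m)$ with
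$$X_z(t)+X_{-z}(t)\le2\cosh(2\sqrt n|t|)\le2+e^{C\sqrt n}|t|^2.$$
Together with (5), this gives
$$\Phi(t)-\Phi(0)\ge(\delta aK-e^{C\sqrt n})|t|^2>0.\tag{7}$$

Next let $a|t|^2>4$ and $X_z(t),X_{-z}(t)\le K$. Then (5) gives $\Phi(t)\ge3K$.

As $\Phi$ is even, it remains to treat $X_z(t)>K$. Put
$$q_j:=\frac{1-z_jt_j}{1+z_jt_j},\qquad q:=\Big(\sum_jq_j^m\Big)^{1/m}.$$
Keeping only $z$ and its $n$ neighbors in the sum defining $\Phi$, we get
$$\Phi(t)\ge X_z(t)\,(2K^{1-m}+q^m).$$
Moreover, $X_z(t)=K^m\prod_j(1+q_j)^{-m}\ge K^me^{-2\sqrt n\,q}$. Therefore
$$\Phi(t)\ge\begin{cases}2Ke^{-2/\sqrt n}&\text{if }q\le1/n,\\ K^me^{-4\sqrt n}n^{-2}&\text{if }1/n<q<2,\\ 2K&\text{if }q\ge2.\end{cases}$$
Each value exceeds $(2-\delta)K$ for large $n$.

Thresholding thus selects $-\mathbf 1$, while $z$ is optimal. The ratio is $f_{-\mathbf 1}/f_z\ge(1-\delta)aK^m/4$. □

For the functional of [1], Theorems 1 and 2 give
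$$(\tfrac14-o(1))K^2\le\rho(s^2,n)\le\tfrac12K^2,\qquad3\le\rho(s^2,2)\le8.$$

*Remark 3.* The data (6) come from the piecewise constant model $f_y=(u_0-c_y)^2$ with $u_0\equiv0$ and $c_y=y_1\sqrt{f_y}$. These grey values are nondecreasing when $y$ is read as a binary number. So a constant image in the middle of the grey scale is assigned to the darkest phase.

*Remark 4.* The example does not depend on the convention $\operatorname{sgn}0=-1$. By (7), the unique minimum of $\Phi$ is nondegenerate, so it depends smoothly on $f$ near (6). Its derivatives $-m\,D^2\Phi(0)^{-1}y$ with respect to the $f_y$ span $\mathbb R^n$. Hence there are open sets of constant data arbitrarily close to (6) for which all $t_j$ are strictly negative.

## 5 A lower bound for all curved profiles

For fixed $K$, the first bound of Theorem 2 tends to $1$ as $m\downarrow1$, and the limit profile is exact by Remark 2. This might suggest that the term $n^{3/2}$ in Theorem 1 can be removed. We show that it cannot.

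The idea is to place the minimizer very close to $0$, in the direction of a labeling $\chi$. At that distance the curvature of $w$ dominates all interactions of three or more components. These interactions can therefore make $\chi$ expensive without affecting the signs of the minimizer.

For $s\in BV(\Omega;[-1,1]^n)$, let
$$E_{\rm lin}[s]:=\int_\Omega\frac1K\sum_yf_y\prod_j(1+y_js_j)\,\mathrm dx+V_\nu[s].$$

**Lemma 3.** *Let $B\subset\Omega$ have volume one, and let the $f_y$ be bounded and vanish outside $B$. On $B$, assume $f_y\ge\frac12$ and $\frac1K\sum_yf_y=1$. Suppose that $E_{\rm lin}[s]\ge1$ for all $s$, and that a labeling $\chi$ satisfies*
$$E_{\rm lin}[\eta\chi]=1+o(\eta^2)\quad\text{as }\eta\downarrow0.$$
*Then $\rho(w,n)\ge\int_\Omega f_\chi\,\mathrm dx$ for every curved profile $w$.*

*Proof.* Let $\lambda:=\phi'(0)$, which is at least $1$ by convexity. Put $v:=\lambda t$ and $\varphi(r):=\phi(r/\lambda)$. Then $\varphi(r)=1+r+br^2+o(r^2)$ with $b>0$.

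Perturb the data on $B$ to
$$f^\eta_y:=f_y-2b\eta\,y\cdot\chi.$$
For small $\eta$ these functions are at least $\frac14$ on $B$, and their average over $y$ is still $1$. Let $\gamma:=Kw(\frac12)^n$, and consider (1) with data $f^\eta$ and weight $\gamma\lambda\nu$. After division by $\gamma$, it reads
$$\mathcal E[v]=\int_B\frac1K\sum_yf_y^\eta\prod_j\varphi(y_jv_j)\,\mathrm dx+V_\nu[v],\qquad v(x)\in[-\lambda,\lambda]^n.$$

Let $s$ be the truncation of $v$ to $[-1,1]^n$, and define
$$R(x,v):=\frac1K\sum_yf^\eta_y\Big(\prod_j\varphi(y_jv_j)-\prod_j(1+y_js_j)\Big),\qquad P:=R-2b\eta\,\chi\cdot s.$$
Since $V_\nu[s]\le V_\nu[v]$,
$$\mathcal E[v]\ge E_{\rm lin}[s]+\int_BP(x,v(x))\,\mathrm dx,\tag{8}$$
with equality if $s=v$.

As $\varphi$ is convex and nonnegative, $\varphi(y_jv_j)\ge1+y_js_j\ge0$. So every bracket in $R$ is nonnegative, and $f^\eta_y\ge\frac14$ together with (5) gives $R\ge a|v|^2/(4\lambda^2)$. Hence $P\ge0$ for $|v|\ge C\eta$, with a constant $C\ge\sqrt n$ independent of $x$ and $\eta$.

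As $v\to0$, every bracket equals $b|v|^2+o(|v|^2)$. Thus, uniformly for $x\in B$ and $|v|\le C\eta$,
$$P=b|v-\eta\chi|^2-nb\eta^2+o(\eta^2).$$
If $\operatorname{sgn}v\ne\chi$, then $|v-\eta\chi|\ge\eta$. Inserting both ranges of $|v|$ into (8) yields, uniformly in $v$,
$$\mathcal E[v]\ge1-nb\eta^2+b\eta^2\,|B\cap\{\operatorname{sgn}v\ne\chi\}|-o(\eta^2).$$
On the other hand, $\mathcal E[\eta\chi]=1-nb\eta^2+o(\eta^2)$.

Every global minimizer therefore has sign $\chi$ on all of $B$ except a set of measure $o(1)$. The data term of its thresholded labeling is at least $\int f_\chi\,\mathrm dx-o(1)$. The constant labelings have average energy $1$, so $H^*\le1$. Letting $\eta\downarrow0$ proves the claim. □

We first construct such data on the graph of the cube $Q$. Let $p\in Q$ be uniformly distributed, and let $p^i$ be $p$ with its $i$-th sign reversed. For $h:Q\to\{-1,1\}$ put
$$I_i(h):=\mathbb P[h(p)\ne h(p^i)],\qquad I(h):=\sum_iI_i(h).$$
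The edge-isoperimetric inequality [14, Chapter 2] states that
$$I(h)\ge2\beta\log_2(1/\beta)\tag{9}$$
if the less frequent value of $h$ has probability $\beta$. Below, $yp$ denotes the componentwise product, and $\tilde F$ is the multilinear extension of $F:Q\to\mathbb R$.

**Lemma 4.** *There is an absolute constant $c>0$ such that for every $n\ge2$ there are $\tau>0$ and $F:Q\to[\frac12,\infty)$ with the following properties.*

1. *$F(\mathbf 1)\ge cn^{3/2}$.*
2. *$\tilde F(s)=1-\tau\sum_js_j+O(|s|^3)$ as $s\to0$.*
3. *$\mathbb E\,F(\ell(p)p)+\tau\sum_jI(\ell_j)\ge1$ for all $\ell:Q\to Q$.*

*Proof.* All constants in this proof are absolute. Let $S_k$ be a sum of $k$ independent uniform signs. Define
$$G(r):=|r|^3-\alpha_0-\alpha_2(r^2-n),$$
with $\alpha_0,\alpha_2$ chosen so that $G(S_n)$ is orthogonal to $1$ and to $S_n^2-n$. Since $\mathbb ES_n^6\le15n^3$ and $\mathbb E(S_n^2-n)^2=2n(n-1)$, we have $|\alpha_0|\le Cn^{3/2}$ and $|\alpha_2|\le C\sqrt n$. Therefore, for all real $r,r'$,
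$$G(r)\ge\tfrac12|r|^3-C_0n^{3/2},\tag{10}$$
$$G(r')\ge G(r)-C(n+r^2)|r'-r|.\tag{11}$$
For (11), note that $G$ is even, that $G'\ge-Cn$ on $[0,\infty)$, and that $G'\le C(n+r^2)$ on $[0,|r|]$.

The function $y\mapsto G(\sum_jy_j)$ on $Q$ is even and symmetric. By the choice of $\alpha_0$ and $\alpha_2$, its multilinear extension has no terms of degree at most two.

*Step 1: the numbers $g_k:=\mathbb E\,G(k+S_{n-k})$, $0\le k\le n$, are nonnegative.* The last observation gives $g_0=g_1=g_2=0$. Put $\partial G(r):=\frac12(G(r+1)-G(r-1))$. Conditioning on one sign at a time shows that the third forward difference of $g_k$ is
$$\mathbb E\,\partial^3G(k+S_{n-k-3}),\qquad0\le k\le n-3.$$
The function $\partial^3G$ is a symmetric average of translates of $G'''=6\operatorname{sgn}$, so it is odd and nondecreasing. Since $k\ge0$, the expectation is nonnegative. Hence all $g_k\ge0$.

*Step 2: approximating the components of $\ell$.* Given $\ell:Q\to Q$, set
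$$\Delta_j:=I(\ell_j)-\mathbb E[\ell_j(p)p_j],\qquad\Delta:=\sum_j\Delta_j.$$
We claim that one of the three functions $1$, $-1$, $p_j$, denoted $\ell_j^0$, satisfies
$$\Delta_j\ge\tfrac12\beta_j\log(e/\beta_j),\qquad\text{where }\beta_j:=\mathbb P[\ell_j\ne\ell_j^0].\tag{12}$$

Round $\ell_j$ to a majority value on each half cube $\{p_j=\pm1\}$, and let $\beta^\pm\le\frac12$ be the fractions changed. By (9) on the half cubes,
$$\sum_{i\ne j}I_i(\ell_j)\ge\sum_\pm\beta^\pm\log_2(1/\beta^\pm).\tag{13}$$
Since $I_j(\ell_j)\ge\mathbb E[\ell_jp_j]$, the right side is also a lower bound for $\Delta_j$.

If the rounded function is not $-p_j$, take it as $\ell^0_j$. Then $\beta_j\le\max\beta^\pm$. This gives (12), because $\log_2(1/\beta)\ge\frac12\log(e/\beta)$ for $\beta\le\frac12$ and $\beta\log(e/\beta)$ increases on $[0,1]$. If the rounded function is $-p_j$, then $-\mathbb E[\ell_jp_j]=1-\beta^+-\beta^-$, and (13) gives $\Delta_j\ge1$. In that case (12) holds with $\ell_j^0=1$.

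*Step 3: the sum $Z:=\sum_j\ell_j(p)p_j$ satisfies $\mathbb E\,G(Z)\ge-C_1n\Delta$.* If $\Delta\ge\sqrt n$, this follows from (10). So assume $\Delta<\sqrt n$.

Let $Z^0:=\sum_j\ell^0_j(p)p_j$. It is distributed as $k+S_{n-k}$, where $k$ counts the indices with $\ell^0_j=p_j$. By (12),
$$\mathbb E|Z-Z^0|\le2\sum_j\beta_j\le4\sqrt n.$$
If $k\ge(4+(2C_0)^{1/3})\sqrt n$, then (10) and Jensen's inequality give $\mathbb E\,G(Z)\ge0$.

Otherwise $k\le C\sqrt n$. For an event $\mathcal A$ of probability $\beta$, Hoeffding's inequality gives
$$\mathbb E[(Z^0-k)^2;\mathcal A]\le\int_0^\infty\min\{\beta,2e^{-r/(2n)}\}\,\mathrm dr\le4n\beta\log(e/\beta).$$
Using (11), Step 1 and (12), we conclude that
$$\mathbb E\,G(Z)\ge g_k-C\sum_j\mathbb E[n+(Z^0)^2;\ell_j\ne\ell_j^0]\ge-C'n\sum_j\beta_j\log(e/\beta_j)\ge-C_1n\Delta.$$

*Step 4: the function $F$.* By (10), we have $G(r)/(C_1n)-r\ge-C_2\sqrt n$ for all $r$. Put $\tau:=1/(2C_2\sqrt n)$ and
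$$F(y):=1+\tau\Big(\frac{G(\sum_jy_j)}{C_1n}-\sum_jy_j\Big).$$
Then $F\ge\frac12$, and property 2 holds. The left side of property 3 equals $1+\tau\big(\Delta+\mathbb E\,G(Z)/(C_1n)\big)$, which is at least $1$ by Step 3. Finally, (10) with $r=n$ gives property 1 for large $n$. As $F\ge\frac12$, decreasing $c$ covers the remaining $n$. □

The next lemma realizes the cube graph by a domain. Sums over $p\sim q$ run over the edges of $Q$.

**Lemma 5.** *For every $M>0$ there are a bounded Lipschitz domain $\Omega\subset\mathbb R^3$, disjoint balls $B_p\subset\Omega$, $p\in Q$, of volume $1/K$, and $\sigma>0$ such that*
$$\frac1\sigma|Dg|(\Omega)\ge\sum_{p\sim q}|\bar g(p)-\bar g(q)|+M\sum_p\|g-\bar g(p)\|_{L^1(B_p)}\tag{14}$$
*for all $g\in BV(\Omega)$, where $\bar g(p)$ is the mean of $g$ on $B_p$. Moreover, there is a labeling $\chi$ with $\chi=p$ on $B_p$ and $|D\chi_j|(\Omega)=\sigma K$ for all $j$.*

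*Proof.* Thicken an embedding of the graph in $\mathbb R^3$, and remove a slab from a straight part of each edge. This leaves $K$ Lipschitz chambers $U_p$, and neighboring chambers face each other with parallel flat walls. After scaling, choose balls $B_p\Subset U_p$ of volume $1/K$.

Join each pair of facing walls by a perpendicular cylinder of small radius $r_0$. This defines $\Omega$, and we put $\sigma:=\pi r_0^2$. Let $\chi=p$ on $U_p$ and on the adjacent half cylinders. Each $\chi_j$ jumps by $2$ across $K/2$ cross sections, as required.

By approximation, it suffices to prove (14) for smooth $g$. Extend the family of cross sections of each cylinder into both chambers by coaxial disks of radius $r(h)=\sqrt{r_0^2+h^2}$ at depth $h\le2h_0$. For a small fixed $h_0$ and $r_0\le h_0$, these disks lie in $\Omega$, and the families of different edges are disjoint. Fix Lipschitz domains $U'_p\Subset U_p$, independent of $r_0$, that contain $B_p$ and all disks in $U_p$ with $h\ge h_0$.

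Let $N$ be the mean of $g$ over a disk. Differentiating along the axis gives
$$\sigma|N'|\le\zeta\sqrt{2-\zeta}\int_{\rm disk}|\nabla g|,\qquad\zeta:=r_0^2/r^2,$$
because $1+r'^2=2-\zeta$. The factor $\zeta\sqrt{2-\zeta}$ is at most $1$. For small $r_0$, it is at most $\frac12$ on all disks that meet some $U_p'$. Integrate along each axis and average the two end depths over $(h_0,2h_0)$. This yields
$$\int_\Omega|\nabla g|\ge\sigma\sum_{p\sim q}|g_{pq}-g_{qp}|+\frac12\sum_p\int_{U_p'}|\nabla g|,$$
where $g_{pq}$ is a weighted mean of $g$ over $U_p'$ whose density is bounded independently of $r_0$.

By the Poincaré inequality on $U'_p$,
$$\sum_{q:\,q\sim p}|g_{pq}-\bar g(p)|+M\|g-\bar g(p)\|_{L^1(B_p)}\le C\int_{U_p'}|\nabla g|,$$
with $C$ independent of $r_0$. Choosing $r_0$ so small that $\sigma C\le\frac12$ proves (14). □

**Theorem 3.** *There is an absolute constant $c>0$ such that $\rho(w,n)\ge cn^{3/2}$ for every $n\ge2$ and every curved profile $w$. The bound holds on a domain in $\mathbb R^3$ that depends only on $n$. Consequently,*
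$$c\,(\log_2K)^{3/2}\le\inf_{w\text{ curved}}\rho(w,n)\le(2+o(1))(\log_2K)^{3/2}.$$

*Proof.* Take $F$ and $\tau$ from Lemma 4, and let $\Lambda$ be a Lipschitz constant of $\tilde F$ on $[-1,1]^n$ for the $1$-norm. Apply Lemma 5 with $M=K\Lambda/\tau$. Put
$$B:=\bigcup_pB_p,\qquad\nu:=\frac{2\tau}{\sigma K},\qquad f_y:=F(yp)\text{ on }B_p,\qquad f_y:=0\text{ outside }B.$$
On $B$ we have $f_y\ge\frac12$ and $\frac1K\sum_yf_y=\tilde F(0)=1$.

On $B_p$, the integrand of $E_{\rm lin}[s]$ is $\tilde F(sp)$. The last term of (14) pays for replacing $s$ by its mean there, so
$$E_{\rm lin}[s]\ge\frac1K\sum_p\tilde F(\bar s(p)p)+\frac\tau K\sum_j\sum_{p\sim q}|\bar s_j(p)-\bar s_j(q)|.$$
Let $\ell:=\operatorname{sgn}(\bar s-r)$ with $r$ uniform in $(-1,1)^n$. The right side above is the expectation over $r$ of the left side of property 3 in Lemma 4. Hence $E_{\rm lin}[s]\ge1$.

The labeling $\chi$ from Lemma 5 has $V_\nu[\chi]=\tau n$. By property 2,
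$$E_{\rm lin}[\eta\chi]=\tilde F(\eta\mathbf 1)+\eta\tau n=1+O(\eta^3).$$
Lemma 3 now gives $\rho(w,n)\ge\int_\Omega f_\chi\,\mathrm dx=F(\mathbf 1)\ge cn^{3/2}$. The upper bound is Theorem 1, since $|s|^{1+1/K}$ is curved. □

*Remark 5.* Our lower bounds compare the data term of the thresholded minimizer with the energy of a constant labeling. They therefore persist if the weight $\nu$ in (1) is multiplied by a positive constant depending on $w$ and $n$ while $H$ is left unchanged.

*Remark 6.* Among the powers $1<m\le2$, the optimal order requires a very weak convexity: Theorem 2 gives $\rho(|s|^m,n)\ge1+m(m-1)K/4$, which forces $m-1=O(n^{3/2}/K)$. This holds on every domain. Theorem 3, in contrast, uses the shape of $\Omega$. We do not know the best order attainable by profiles depending on $K$ when $\Omega$ is restricted to a square.

## References

1. Berkels, B.: An unconstrained multiphase thresholding approach for image segmentation. In: Scale Space and Variational Methods in Computer Vision. Volume 5567 of LNCS. (2009)
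2. Vese, L.A., Chan, T.F.: A multiphase level set framework for image segmentation using the Mumford and Shah model. International Journal of Computer Vision **50**(3) (2002) 271–293
3. Nikolova, M., Esedoḡlu, S., Chan, T.F.: Algorithms for finding global minimizers of image segmentation and denoising models. SIAM Journal on Applied Mathematics **66**(5) (2006) 1632–1648
4. Chambolle, A.: Total variation minimization and a class of binary MRF models. In: Energy Minimization Methods in Computer Vision and Pattern Recognition. Volume 3757 of LNCS. (2005) 136–152
5. Chambolle, A., Darbon, J.: On total variation minimization and surface evolution using parametric maximum flows. CAM Report 08-19, UCLA (2008)
6. Berkels, B., Effland, A., Rumpf, M.: A posteriori error control for the binary Mumford-Shah model. arXiv:1505.05284 (2015)
7. Burger, M., Dong, Y., Hintermüller, M.: Exact relaxation for classes of minimization problems with binary constraints. arXiv:1210.7507 (2012)
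8. Brown, E.S., Chan, T.F., Bresson, X.: A convex relaxation method for a class of vector-valued minimization problems with applications to Mumford-Shah segmentation. CAM Report 10-43, UCLA (2010)
9. Bae, E., Tai, X.C.: Efficient global minimization methods for image segmentation models with four regions. Journal of Mathematical Imaging and Vision **51** (2015) 71–97
10. Cai, X., Chan, R., Schönlieb, C.B., Steidl, G., Zeng, T.: Linkage between piecewise constant Mumford-Shah model and ROF model and its virtue in image segmentation. arXiv:1807.10194 (2018)
11. Kleinberg, J., Tardos, É.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. Journal of the ACM **49**(5) (2002) 616–639
12. Lellmann, J., Lenzen, F., Schnörr, C.: Optimality bounds for a variational relaxation of the image partitioning problem. arXiv:1112.0974 (2011)
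13. Boykov, Y., Veksler, O., Zabih, R.: Fast approximate energy minimization via graph cuts. IEEE Transactions on Pattern Analysis and Machine Intelligence **23**(11) (2001) 1222–1239
14. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
15. Ambrosio, L., Fusco, N., Pallara, D.: Functions of bounded variation and free discontinuity problems. Oxford University Press (2000)
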